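# Adaptive estimation of the spectral density of a sum of fractional Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian processes, long range dependence, spectral density, adaptive estimation, Müntz polynomials.

**AMS Subject Classification:** 62M15, 62G05, 62C20, 41A30

**Abstract**

We estimate, in squared $L^2$ loss, the log-spectral density of a weighted sum of $r$ independent centered stationary fractional Gaussian processes, from $n$ observations of the sum. The memory parameters range over $[-\delta,\delta]$, with $0<\delta<1/2$. The logarithms of the short memory factors range over an ellipsoid of functions analytic in a strip of half-width $\gamma$. We prove that the minimax risk is equivalent to $2\pi\log(n)/(n\gamma_{r\wedge\log n})$, uniformly in $r$, where $\gamma_r=\mu(\mu^{-1}(\gamma)^{1/r})$ and $\mu$ is the modulus of the Grötzsch ring. If the number of components is unrestricted, the risk is equivalent to $(4/\pi)\log(n)\log\log(n)/n$, whatever the value of $\gamma$. A ridge regression of the periodogram, tuned by Mallows' criterion, attains all these constants without knowledge of the number of components, their memory parameters or their smoothness.

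## 1 Introduction

Consider a centered stationary Gaussian process $(X_t)_{t\in\mathbb Z}$ with spectral density $f$, so that

$$\mathbb E[X_0X_t]=\int_{-\pi}^{\pi}f(x)e^{itx}dx .$$

We wish to estimate the log-spectrum $l=\log f$ from $X_1,\dots,X_n$. The risk of an estimate $\hat l$ is $\mathbb E[\|\hat l-l\|^2]$, where $\|\cdot\|$ is the norm of $L^2[-\pi,\pi]$.

Write $g(x)=-2\log|1-e^{ix}|$. The process is called fractional if $l=dg+l^*$, where $|d|<1/2$ and $l^*$ is smooth. With $h_0=1/\sqrt{2\pi}$ and $h_j(x)=\cos(jx)/\sqrt\pi$, define

$$\mathcal A(\gamma,L)=\Big\{\sum_{j\ge0}\theta_jh_j:\ \sum_{j\ge0}e^{2\gamma j}\theta_j^2\le L^2\Big\}.$$

For a causal invertible ARFIMA process, $l^*$ belongs to one of these classes. Soulier (2001) proved that the minimax risk over $|d|\le\delta<1/2$ and $l^*\in\mathcal A(\gamma,L)$ is equivalent to $2\pi\log(n)/(\gamma n)$.

This model is not stable under the addition of independent processes. The same paper observes that if a white noise is added to an ARFIMA process with $d>0$, the new function $l^*$ has only Sobolev smoothness $\beta<1/2+2d$. The resulting risk bound, of order $n^{-2\beta/(2\beta+1)}$, is always worse than $n^{-3/4}$. We ask what the addition of a component really costs, and what happens when arbitrarily many are added.

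Fix $\gamma>0$, $L>0$ and $\delta\in(0,1/2)$. Let $\mathcal F_r$ be the class of spectral densities

$$f=\sum_{i=1}^rp_ie^{d_ig+l_i^*},\qquad p_i\ge0,\quad\sum_{i=1}^rp_i=1,\quad|d_i|\le\delta,\quad l_i^*\in\mathcal A(\gamma,L),\tag{1.1}$$

and let $\mathcal F_\infty=\bigcup_r\mathcal F_r$. The normalization of the weights only fixes the scale. The class $\mathcal F_1$ is that of Soulier (2001). The class $\mathcal F_2$ contains fractional signals observed in short memory noise of unknown spectrum.

Efficient estimation of a short memory spectral density was studied by Golubev (1993) and Efromovich (1998). Comte (2001) obtained adaptive risk bounds that extend to long memory. Rousseau, Chopin and Liseo (2012) obtained Sobolev rates, up to a logarithm, for Bayes estimates of the log-spectrum of a fractional process.

Work on sums has mostly concerned finitely many parameters. See Sun and Phillips (2003) and Hurvich, Moulines and Soulier (2005) for the memory parameter of a signal in noise, and Mies and Podolskij (2022) for parametric sums of self-similar processes. Frederiksen, Nielsen and Nielsen (2012) estimate $d$ by expanding the short memory factors of both signal and noise near the origin, and our regression is a global relative of theirs. We are not aware of a previous determination of the minimax rate over $\mathcal F_r$ for $r\ge2$.

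The answer involves elliptic integrals. For $0<k<1$, define

$$K(k)=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-k^2\sin^2\varphi}},\qquad\mu(k)=\frac\pi2\,\frac{K(\sqrt{1-k^2})}{K(k)} .$$

The function $\mu$ is a decreasing homeomorphism from $(0,1)$ onto $(0,\infty)$. The Grötzsch ring, that is, the unit disk slit along $[0,k]$, is conformally equivalent to the annulus $1<|z|<e^{\mu(k)}$ (see Anderson, Vamanamurthy and Vuorinen (1997)). For real $r\ge1$, set

$$\gamma_r=\mu\big(\mu^{-1}(\gamma)^{1/r}\big).\tag{1.2}$$

Thus $\gamma_1=\gamma$. Since $K(0)=\pi/2$ and $K(k)\sim-\frac12\log(1-k)$ as $k\to1$,

$$\gamma_r\sim\frac{\pi^2}{2\log r},\qquad r\to\infty.\tag{1.3}$$

We will prove that, uniformly in $1\le r\le\infty$,

$$\inf_{\hat l}\sup_{f\in\mathcal F_r}\mathbb E[\|\hat l-l\|^2]\sim\frac{2\pi\log n}{n\,\gamma_{r\wedge\log n}} .\tag{1.4}$$

So for fixed $r$, a sum of $r$ components of smoothness $\gamma$ is asymptotically as hard to estimate as one component of smoothness $\gamma_r$. The difficulty grows like $\log r$, and stops growing once $r$ reaches $\log n$.

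The lower bound in (1.4) holds even when the weights and the memory parameters are known. It is proved in section 6.

**Theorem 1** *Let $\gamma>0$, $L>0$, $\delta\in(0,1/2)$ and $c_0>0$. Let $1\le r\le\log n$. Let $d_1,\dots,d_r\in[-\delta,\delta]$ satisfy $d_{i+1}-d_i\ge c_0/r$, and let $p_i\ge c_0/r$ with $\sum_ip_i=1$. Then, with $f=e^l$ as in (1.1),*

$$\inf_{\hat l}\ \sup_{l_1^*,\dots,l_r^*\in\mathcal A(\gamma,L)}\mathbb E[\|\hat l-l\|^2]\ge(1+o(1))\frac{2\pi\log n}{n\gamma_r},$$

*where the infimum is over all estimates based on $X_1,\dots,X_n$, and the $o(1)$ term is uniform in $r$, $(d_i)$ and $(p_i)$.*

**Remark** For $\gamma=\pi/2$, the constant $2\pi/\gamma_r$ equals $4$ when $r=1$, and is about $4.88$ when $r=2$ and $6.93$ when $r=10$. For fixed $r$, the ratio $\gamma/\gamma_r$ tends to $r$ as $\gamma\to\infty$. Thus the costs of very smooth components simply add up.

## 2 Weighted periodogram regression

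The model (1.1) is additive in $f$, so we regress the periodogram itself and take logarithms afterwards. Define

$$d_n(x)=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{itx},\qquad I_n(x)=|d_n(x)|^2 .$$

Throughout, $T=\log n$, and $n$ is large enough for the definitions to make sense.

We first change the frequency variable. The function $s(z)=2-2\cos z$ equals $e^{-g}$ on the real line. It maps the strip $\mathbb S_\beta=\{|\mathrm{Im}\,z|<\beta\}$ onto the interior of an ellipse with foci $0$ and $4$. Let $\phi$ map this domain conformally onto the unit disk, with $\phi(0)=0$ and $\phi'(0)>0$, and put $w_\beta=\phi\circ s$.

The even $2\pi$-periodic analytic functions on $\mathbb S_\beta$ are exactly the analytic functions of $w_\beta$ in the unit disk. The maximum principle gives

$$(2\cosh\beta+2)^{-1}\le|w_\beta/s|\le(2\cosh\beta-2)^{-1}\quad\text{on }\mathbb S_\beta .\tag{2.1}$$

In particular, the real powers of $w_\beta/s$ are bounded analytic functions of $w_\beta$.

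The ellipse slit along $[0,4]$ is conformally equivalent to the annulus $1<|z|<e^\beta$. Hence $w_\beta$ increases from $0$ to $\rho=\mu^{-1}(\beta)$ on $[0,\pi]$. Explicitly, $w_\beta(x)=\rho\,\mathrm{sn}^2(K(\rho)x/\pi;\rho)$, although we will not need this formula.

If $\beta<\gamma$, the functions of $\mathcal A(\gamma,L)$ are uniformly bounded on $\mathbb S_\beta$. Expanding $(w_\beta/s)^de^{l^*}$ in powers of $w_\beta$, we obtain, for $|d|\le1/2$ and $l^*\in\mathcal A(\gamma,L)$,

$$e^{dg+l^*}=\sum_{k\ge0}c_kw_\beta^{k-d},\qquad\sum_{k\ge0}c_k^2\le C(\beta,\gamma,L).\tag{2.2}$$

The regressors will be the powers $w_\beta^{k-d_i}$.

Next we pool the periodogram. Let $J=\lceil\log^2T\rceil$ and $m=2^J$, and define

$$\mathbb T_1=\{m/n\le|x|\le\pi\},\qquad\mathbb T_2=\{1/n\le|x|<m/n\}.$$

Divide $[m/n,\pi]$ into $\lceil T^4\rceil$ cells of equal logarithmic length, and $[1/n,m/n)$ into $J$ dyadic cells. Let $W$ be the space of even functions supported by $\mathbb T_1$ which are polynomials of degree at most $T$ on each cell. Define $W'$ in the same way on $\mathbb T_2$, with degree at most $J^2$. Let $\Pi$ and $\Pi'$ be the orthogonal projections on $W$ and $W'$.

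Let $\tilde f$ and $\bar f$ be the even step functions obtained by averaging $I_n$ and $f$ over each cell. Multiplication by such step functions commutes with $\Pi$ and $\Pi'$.

A *model* is a pair $\alpha=(\beta,\mathbf d)$, with $\beta>0$ and $\mathbf d\in[-1/2,1/2]^r$ for some $r$. Given a real vector $c=(c_*,(c_{k,i}))$ with Euclidean norm $|c|$, put

$$f_{\alpha,c}=\Pi\Big(c_*+\sum_{i=1}^r\sum_{0\le k\le T^2}c_{k,i}\,w_\beta^{k-d_i}\Big).$$

The estimate of $f$ on $\mathbb T_1$ in the model $\alpha$ is $\hat f_\alpha=f_{\alpha,\hat c}$, where

$$\hat c=\arg\min_c\Big\{\frac n{4\pi}\big\|(\Pi I_n-f_{\alpha,c})/\tilde f\big\|^2+|c|^2\Big\}.\tag{2.3}$$

For $h=\tilde f$ or $h=\bar f$, let $A_\alpha(h)$ be the linear map $c\mapsto(n/4\pi)^{1/2}f_{\alpha,c}/h$. The hat operator on $W$ is

$$H_\alpha(h)=A(A^*A+I)^{-1}A^*,\qquad A=A_\alpha(h).$$

Write $H_\alpha=H_\alpha(\bar f)$, and define

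$$Y=\Big(\frac n{4\pi}\Big)^{1/2}\frac{\Pi I_n}{\bar f},\qquad\theta=\Big(\frac n{4\pi}\Big)^{1/2}\frac{\Pi f}{\bar f},\qquad\xi=Y-\theta.\tag{2.4}$$

If $\xi$ were a standard Gaussian vector in $W$, the risk of $H_\alpha Y$ as an estimate of $\theta$ would be

$$R_\alpha(f)=\|(I-H_\alpha)\theta\|^2+\mathrm{tr}(H_\alpha^2).$$

Let $\mathcal M_n$ be the set of models such that $\beta=j/k$ for some integers $1\le j,k\le\log T$, and such that $\mathbf d$ is of one of two kinds:

- an arbitrary point of $[-1/2,1/2]^r$, with $r\le r_n^*:=T/\log^2T$;
- the vector $\mathbf d^*$ of the $\bar r=\lceil4T\rceil$ Chebyshev nodes of $[-1/2,1/2]$.

Set $R_n(f)=\inf_{\alpha\in\mathcal M_n}R_\alpha(f)$.

Our upper bounds hold over a class larger than $\mathcal F_r$. Let $\mathcal G_r$ consist of the functions $(1-p)f+p$, where $p\in[0,1]$ and $f\in\mathcal F_\infty$ has a representation (1.1) with at most $r$ *distinct* memory parameters. Then $\mathcal F_r\subset\mathcal G_r\subset\mathcal F_\infty$.

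**Theorem 2** *Let $\gamma>0$, $L>0$ and $\delta\in(0,1/2)$. Then*

$$\limsup_{n\to\infty}\ \sup_{1\le r\le\infty}\ \sup_{f\in\mathcal G_r}\ \frac{2\gamma_{r\wedge\log n}}{\log n}\,R_n(f)\le1 .$$

**Remarks**

- Formula (1.2) can be guessed as follows. If the exponents $k-d_i$ were the nonnegative multiples of $1/r$, then $f$ would be an analytic function of $w_\gamma^{1/r}$, which ranges over $[0,\mu^{-1}(\gamma)^{1/r}]$. The widths of bounded analytic functions on such a segment are governed by the modulus of the slit disk (see Fisher and Micchelli (1980)). We show that only the density $r$ of the exponents matters.
- The saturation at $r=\log n$ comes from the frequency resolution. For $|x|\ge1/n$, each power $|x|^{-2d}$ is reproduced, up to a negligible error, by a fixed set of $O(\log n)$ powers. Approximations of this kind are studied by Zhao and Serkh (2023).

## 3 Adaptive estimation

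We select the model by Mallows' $C_L$ criterion, with its usual factor 2:

$$S_n(\alpha)=\frac n{4\pi}\big\|(\Pi I_n-\hat f_\alpha)/\tilde f\big\|^2+2\,\mathrm{tr}\,H_\alpha(\tilde f),\qquad\hat\alpha\in\arg\min_{\alpha\in\mathcal M_n}S_n(\alpha).\tag{3.1}$$

A measurable minimizer exists, since $S_n$ is continuous on a finite union of compact sets.

Let $[y]_a^b=(y\vee a)\wedge b$, and let $\log y=-\infty$ for $y\le0$. Put $\hat l_0=[\log\tilde f(m/n)]_{-2T}^{2T}$. The estimate of the log-spectrum is

$$\hat l_n=\begin{cases}[\log\hat f_{\hat\alpha}]_{-2T}^{2T}&\text{on }\mathbb T_1,\\[2pt] [\log\Pi'I_n]_{\hat l_0-J}^{\hat l_0+J}&\text{on }\mathbb T_2,\\[2pt] \hat l_0&\text{on }(-1/n,1/n).\end{cases}$$

It does not depend on $r$, $\gamma$, $L$ or $\delta$.

Oracle inequalities for $C_L$ in regression with independent errors are classical; see Li (1986) and Arlot and Bach (2009). Here the errors are dependent and the weights are estimated. Moreover the models depend nonlinearly on $\mathbf d$. A union bound over a grid of mesh $n^{-1/2}$ would add a term of order $r\log(n)/n$ to the risk, and the constant would be lost. The next theorem shows that the search over $\mathbf d$ costs much less.

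**Theorem 3** *Let $\gamma>0$, $L>0$ and $\delta\in(0,1/2)$. There is a constant $C$ such that, for all large $n$ and all $f\in\mathcal F_\infty$,*

$$\mathbb E[\|\hat l_n-l\|^2]\le\frac{4\pi}n\Big\{R_n(f)^{1/2}+C\Big(\frac{\log n}{\log\log n}\Big)^{1/2}\Big\}^2 .$$

**Corollary 3.1** *Let $\gamma>0$, $L>0$ and $\delta\in(0,1/2)$. Uniformly in $1\le r\le\infty$,*

$$\inf_{\hat l}\sup_{f\in\mathcal F_r}\mathbb E[\|\hat l-l\|^2]\ \sim\ \sup_{f\in\mathcal G_r}\mathbb E[\|\hat l_n-l\|^2]\ \sim\ \frac{2\pi\log n}{n\,\gamma_{r\wedge\log n}} .$$

*In particular,*

$$\lim_{n\to\infty}\frac n{\log(n)\log\log(n)}\ \inf_{\hat l}\sup_{f\in\mathcal F_\infty}\mathbb E[\|\hat l-l\|^2]=\frac4\pi .$$

The upper bound follows from Theorems 2 and 3, since $\gamma_r\le\gamma$. For the lower bound, apply Theorem 1 with $r'=r\wedge\lfloor T\rfloor$ components, $d_i=\delta i/r'$ and $p_i=1/r'$, and use (1.3).

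We can now return to the signal in noise. A fractional signal with $l^*\in\mathcal A(\gamma,L)$, observed in white noise of unknown level, belongs to $\mathcal G_1$. The constant remains $2\pi/\gamma$, so white noise costs nothing to first order. Suppose instead that the noise has an unknown log-spectrum in $\mathcal A(\gamma,L)$, that $d\ne0$, and that both weights are fixed and positive. The constant is then $2\pi/\gamma_2$, whether or not $d$ is known.

## 4 Conclusion

We have obtained the exact asymptotic minimax risk for sums of any number of fractional Gaussian processes with analytic short memory factors, and one estimate which attains it for each fixed $(\gamma,L,\delta)$. The loss of smoothness caused by adding components increases the risk by a factor of order at most $\log\log n$. Soulier (2001) asked whether adaptation with the exact constant is possible when $d\ne0$. The case $r=1$ of Corollary 3.1 gives a positive answer for the analytic classes. We have not treated Sobolev classes.

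Two questions seem worth pursuing.

- What is the constant when the components are analytic in strips of different widths? One conformal map no longer serves for all of them.
- Can the constant for fixed $r$ be attained without a nonconvex search over $\mathbf d$? Our tuning sequences were chosen to simplify the proofs, and we make no claim about moderate sample sizes.

## 5 Technical material

The letters $c$ and $C$, when used for constants, denote positive numbers that may change from line to line. They may depend on fixed parameters such as $\gamma,L,\delta,\epsilon$, but not on $n$, $r$ or $f$. Inequalities involving $n$ are asserted for large $n$. The operator and Hilbert–Schmidt norms are written $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$.

Theorems 1 and 2 both rest on the following result. It counts the powers $y^{k-d_i}$ that are linearly independent on $[0,\rho]$ at precision $e^{-\tau}$.

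**Theorem 4** *Let $\rho,\epsilon,c_1\in(0,1)$. There are an integer $k_0$ and a constant $C$, depending only on these numbers, with the following properties. Let $\tau\ge1$ and $1\le r\le10\tau$, and let $d_1,\dots,d_r$ be distinct points of $(-1/2,1/2)$. Put*

$$\Lambda=\{k-d_i:\ k=0,1,2,\dots,\ 1\le i\le r\},\qquad N^*=\tau/\mu(\rho^{1/r}).$$

*(i) There is a set $\Lambda_1\subset\Lambda$ with at most $N^*+k_0r$ elements such that, for each $\lambda\in\Lambda$, some $v\in\mathrm{span}\{y^\kappa:\kappa\in\Lambda_1\}$ satisfies*

$$|y^\lambda-v(y)|\le C(1+|\lambda|)^3e^{-(1-\epsilon)\tau}\,y,\qquad0<y\le\rho .$$

*(ii) Suppose that the points of $\Lambda$ are at mutual distance at least $c_1/r$. There is a set $\Lambda_2\subset\Lambda\cap[3,\infty)$, with cardinality between $N^*-k_0r-1$ and $N^*$, such that every $v(y)=\sum_{\kappa\in\Lambda_2}c_\kappa y^\kappa$ satisfies*

$$\max_\kappa c_\kappa^2\le C\tau e^{2(1+\epsilon)\tau}\int_0^\rho v^2(y)\,y\,dy .$$

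### 5.1 Proof of Theorem 4

We use the classical distance formula of Müntz (Borwein and Erdélyi (1995), section 4.2). For distinct $\lambda,\kappa_1,\dots,\kappa_N>-h$, the distance from $y^\lambda$ to the span of the $y^{\kappa_j}$ in $L^2((0,\rho),y^{2h-1}dy)$ is

$$\frac{\rho^{\lambda+h}}{\sqrt{2(\lambda+h)}}\prod_{j=1}^N\frac{|\lambda-\kappa_j|}{\lambda+\kappa_j+2h} .\tag{5.1}$$

Choosing the $\kappa_j$ in $\Lambda$ thus leads to an equilibrium problem for the kernel

$$G(x,t)=\log\frac{x+t}{|x-t|},\qquad x,t>0,$$

with a linear external field and a density bounded by $r$. Constrained problems with this kernel appear in Lax and Levermore (1983). The use of constrained equilibrium measures for discrete extremal problems is due to Rakhmanov (1996) and Dragnev and Saff (1997). Our problem has an explicit solution, which we verify directly.

**Lemma 5.1** *Let $a=\log(1/\rho)$. There are numbers $0<t_-<t_+\le C\tau$ and a function $\psi:(0,\infty)\to[0,r]$, equal to $r$ on $(0,t_-]$, positive on $(0,t_+)$ and zero on $[t_+,\infty)$, such that*

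$$\int_0^\infty\psi(t)dt=N^*,\qquad\psi(t)\le\frac{C\tau}{1+t} .$$

*Moreover, the function $U(x)=ax+\int_0^\infty G(x,t)\psi(t)dt$ is nondecreasing and equals $\tau$ on $[t_-,t_+]$.*

**Proof of Lemma 5.1** Let $\chi=\cosh(a/r)$, and define $\sigma>0$ by

$$\tau=r\sigma\int_0^\infty(\chi+\cosh v)^{-1/2}dv .$$

Since $\chi\le\cosh a$, we have $r\sigma\le C\tau$. Put

$$t(\varphi)=\frac\sigma{\sqrt{\chi-\cos\varphi}},\qquad\psi(t)=\frac r\pi\int_0^\pi\mathbf 1_{\{t\le t(\varphi)\}}d\varphi,\qquad t_-=t(\pi),\quad t_+=t(0).$$

Then $t_+\le\sqrt2\,r\sigma/a\le C\tau$. If $t\le t(\varphi)$, then $2\varphi^2/\pi^2\le1-\cos\varphi\le\sigma^2/t^2$. Hence $\psi(t)\le r\wedge(r\sigma/t)\le C\tau/(1+t)$.

We next use the identities

$$\int_0^bG(x,t)dt=\int_0^x\log\Big|1-\frac{b^2}{z^2}\Big|dz,\qquad\frac1\pi\int_0^\pi\log|2y-2\cos\varphi|\,d\varphi=\mathrm{arccosh}(|y|\vee1).$$

We have $1-t(\varphi)^2/z^2=(\chi-\sigma^2/z^2-\cos\varphi)/(\chi-\cos\varphi)$ and $r\,\mathrm{arccosh}\,\chi=a$. Therefore

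$$U(x)=r\int_0^x\mathrm{arccosh}\big(|\chi-\sigma^2/z^2|\vee1\big)dz .$$

The integrand is nonnegative and vanishes on $[t_-,t_+]$. On $(0,t_-)$, it exceeds $v>0$ exactly when $z<\sigma(\chi+\cosh v)^{-1/2}$. Hence $U(t_-)=\tau$.

Finally, let $k=e^{-a/r}=\rho^{1/r}$. Then

$$\int_0^\infty\psi(t)dt=\frac{r\sigma\sqrt{2k}}\pi\int_0^\pi\frac{d\varphi}{\sqrt{1+k^2-2k\cos\varphi}}=\frac{2r\sigma\sqrt{2k}}\pi K(k).$$

In the definition of $\sigma$, extend the integral to $v\in\mathbb R$ by symmetry and substitute $e^v=z^2/k$. This gives

$$\tau=r\sigma\sqrt{2k}\int_0^\infty\frac{dz}{\sqrt{(1+z^2)(k^2+z^2)}}=r\sigma\sqrt{2k}\,K(\sqrt{1-k^2}).$$

The ratio of the last two displays shows that $\int\psi=\tau/\mu(k)$. ∎

We now discretize $\psi$. Splitting the integral at $x/2$ and $2x$, we see that for each fixed $b>0$,

$$\int_0^\infty\log\Big(1+\frac b{|x-t|}\Big)\psi(t)dt\le C_b\,\tau\,\frac{\log x}x,\qquad x\ge2.\tag{5.2}$$

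For integers $1\le j\le N^*$, define $t_j\in(0,t_+]$ by $\int_0^{t_j}\psi=j$. These points are at least $1/r$ apart, so the integers $\lceil rt_j\rceil$ are distinct. Enumerate $\Lambda$ as $\lambda_1<\lambda_2<\cdots$, and set $\kappa_j=\lambda_{\lceil rt_j\rceil}$.

If $t\in(k,k+1]$, then $\lambda_{\lceil rt\rceil}\in(k-1/2,k+1/2)$. Hence

$$|\kappa_j-t_j|\le2,\qquad|\lambda_\nu-\nu/r|\le2.\tag{5.3}$$

We take $k_0\ge12$, and increase it below as needed.

*Proof of (i).* Let $\Lambda_1$ consist of the $\kappa_j$ and of the $\lambda_\nu$ with $\nu\le k_0r$. Let $\lambda=\lambda_\nu\notin\Lambda_1$, and put $x=\nu/r$. Then $x>k_0$. Also $x>t_-$, since otherwise $t_\nu=x$ and $\kappa_\nu=\lambda$. Therefore $U(x)\ge\tau$. Define

$$G_0(t)=\log^+\frac{x+t-6}{|x-t|+4} .$$

This function vanishes on $[0,5]$ and at infinity, and it is unimodal with maximum at most $\log x$. The counting function of the $t_j$ differs from $\int_0^t\psi$ by at most one. Integration by parts gives

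$$\sum_jG_0(t_j)\ge\int G_0\psi-2\log x .$$

Moreover $G(x,t)-G_0(t)\le2\log(1+12/|x-t|)$. By (5.2) and (5.3), for $k_0$ large enough,

$$a\lambda+\sum_jG_0(t_j)\ge U(x)-2a-2\log x-C\tau\frac{\log x}x\ge(1-\epsilon)\tau-2a-2\log x .$$

If $t_j>5$, then $\kappa_j>3$, and (5.3) gives $|\lambda-\kappa_j|/(\lambda+\kappa_j-2)\le e^{-G_0(t_j)}$. Apply (5.1) with $h=-1$ to these $\kappa_j$. We obtain a function $\Delta(y)=y^\lambda-\sum_jc_jy^{\kappa_j}$ such that

$$\Big(\int_0^\rho\Delta^2(z)z^{-3}dz\Big)^{1/2}\le Cx^2e^{-(1-\epsilon)\tau}.$$

The function $\lambda\int_0^y\Delta(z)z^{-1}dz$ has the required form $y^\lambda-v(y)$. By the Cauchy–Schwarz inequality, it is bounded in absolute value by $C\lambda x^2e^{-(1-\epsilon)\tau}y$.

*Proof of (ii).* Let $\Lambda_2=\{\kappa_j:t_j>k_0\}$. This set lies in $[3,\infty)$ and has the stated cardinality. For $i\ne j$,

$$|\kappa_i-\kappa_j|\ge\frac{c_1}r\big|\lceil rt_i\rceil-\lceil rt_j\rceil\big|\ge\frac{c_1}2|t_i-t_j| .$$

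Together with (5.3), this yields, for distinct $\kappa_i,\kappa_j\in\Lambda_2$,

$$\log\frac{\kappa_i+\kappa_j+2}{|\kappa_i-\kappa_j|}\le G(t_j,t_i)+2\log\Big(1+\frac C{|t_j-t_i|}\Big).$$

As a function of $t_i$, the right side is positive, increasing to the left of $t_j$ and decreasing to its right. It is therefore at most its integral against $\psi$ over $[t_i,t_{i+1}]$ if $i<j$, and over $[t_{i-1},t_i]$ if $i>j$. Sum over $i$, and use (5.2) and $U(t_j)\le\tau$. For $k_0$ large enough,

$$a\kappa_j+\sum_{\kappa_i\in\Lambda_2,\ i\ne j}\log\frac{\kappa_i+\kappa_j+2}{|\kappa_i-\kappa_j|}\le(1+\epsilon)\tau+2a .$$

Now apply (5.1) with $h=1$, recalling that $\kappa_j\le C\tau$. The distance from $y^{\kappa_j}$ to the span of the other powers is at least $c\tau^{-1/2}e^{-(1+\epsilon)\tau}$. The norm of $v$ is at least $|c_{\kappa_j}|$ times this distance. ∎

### 5.2 Proof of Theorem 2

Every $f\in\mathcal F_\infty$ satisfies

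$$c|x|^{2\delta}\le f(x)\le C|x|^{-2\delta}.\tag{5.4}$$

In particular, $\bar f\ge c/n$ on $\mathbb T_1$.

Fix $\epsilon\in(0,1/4)$ and a positive rational $\beta<\gamma$. This value of $\beta$ is allowed in $\mathcal M_n$ for large $n$. Write $w=w_\beta$ and $\rho=\mu^{-1}(\beta)$, and define $\beta_r$ from $\beta$ as in (1.2).

Let $A=A_\alpha(\bar f)$. The vector $H_\alpha\theta$ is the ridge fit to $\theta$, and $0\le H_\alpha\le I$. Hence

$$R_\alpha(f)\le\min_c\{\|\theta-Ac\|^2+|c|^2\}+\mathrm{tr}\,H_\alpha.\tag{5.5}$$

*The first term.* Let $f\in\mathcal G_r$. Apply (2.2), and group the components which have the same memory parameter. We get

$$f=p+\sum_i\sum_{k\ge0}c_{k,i}w^{k-d_i},\qquad\sum_i\Big(\sum_kc_{k,i}^2\Big)^{1/2}\le C,$$

where $i$ takes finitely many values, and at most $r$. The terms with $k>T^2$ contribute at most $C\rho^{T^2-1}$. If $r\le r_n^*$, take $\mathbf d=(d_i)$, completed to length $r$ if necessary. The first term of (5.5) is then bounded.

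If $r>r_n^*$, take $\mathbf d=\mathbf d^*$, and let $L_j$ be the Lagrange polynomials of these nodes. By (2.1), $|\log w|\le2T$ on $\mathbb T_1$. The remainder formula for Chebyshev interpolation gives, on $\mathbb T_1$ and for $|d|\le1/2$,

$$\Big|w^{-d}-\sum_jL_j(d)w^{-d_j^*}\Big|\le\frac{2n(2T)^{\bar r}}{4^{\bar r}\,\bar r!}\le2n(e/8)^{4T}\le2n^{-3}.$$

Also $\sum_j|L_j(d)|\le C\log\bar r$. Use the coefficients $\sum_ic_{k,i}L_j(d_i)$. The residual in (5.5) is bounded, since $\sqrt n/\bar f\le Cn^{3/2}$. So the first term of (5.5) is at most $C\log^2T$.

*The second term.* Let $r'$ be the length of the chosen vector $\mathbf d$, that is, $r$ or $\bar r$. The trace is continuous in $\mathbf d$, so we may assume that the coordinates are distinct and lie in $(-1/2,1/2)$. Apply Theorem 4(i) with $(1-\epsilon)\tau=(1/2+\epsilon)T$.

Let $V\subset W$ be spanned by $\Pi1/\bar f$ and the functions $\Pi w^\kappa/\bar f$, $\kappa\in\Lambda_1$. Since $w\le C\bar f$ on $\mathbb T_1$, each of the $O(T^3)$ columns of $A$ is within distance $CT^6n^{-\epsilon}$ of $V$. Let $P_V$ be the projection on $V$. Since $H_\alpha\le I$ and $H_\alpha\le AA^*$,

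$$\mathrm{tr}\,H_\alpha\le\dim V+\|(I-P_V)A\|_{\rm HS}^2\le\frac{1+2\epsilon}{1-\epsilon}\,\frac T{2\beta_{r'}}+k_0r'+2 .$$

If $r\le r_n^*$, then $r'=r=o(T)$. If $r>r_n^*$, then $r'=O(T)$, and by (1.3) both $\beta_{r'}$ and $\gamma_{r\wedge T}$ are equivalent to $\pi^2/(2\log T)$, uniformly in $r$. The upper limit in Theorem 2 is therefore at most

$$\frac{1+2\epsilon}{1-\epsilon}\,\sup_{r\ge1}\frac{\gamma_r}{\beta_r}.$$

For each $r$, the ratio $\gamma_r/\beta_r$ decreases to 1 as $\beta\uparrow\gamma$. For each $\beta$, it tends to 1 as $r\to\infty$, by (1.3). Hence the supremum tends to 1 as $\beta\uparrow\gamma$. Letting $\epsilon\to0$ completes the proof. ∎

### 5.3 A Gaussian approximation

For $0<x\le\pi$, each component $f_i=e^{d_ig+l_i^*}$ extends analytically to the disk $|z-x|\le cx$, where it is bounded by $Cf_i(x)$. This property passes to sums with nonnegative weights, and so does the first inequality below. Thus there is a constant $M$ such that every $f\in\mathcal F_\infty$ satisfies

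$$f(y)\le Mf(x)\Big(\frac xy\vee\frac yx\Big)^{2\delta},\qquad|f'(x)|\le M\frac{f(x)}x,\qquad0<x,y\le\pi.\tag{5.6}$$

The function $1/f$ satisfies (5.6) as well.

Let $\eta_n$ denote any deterministic sequence which is $O(T^{-b})$ for every $b$, and which does not depend on $f$. For instance, $T^Cm^{-c}$ is such a sequence.

The cells of $\mathbb T_1$ have logarithmic length of order $T^{-3}$, and $q:=\dim W\le2T^5$. On an interval of length $h$, a polynomial of degree $k$ is bounded by $(k+1)h^{-1/2}$ times its $L^2$ norm, and it has at most $k+1$ intervals of monotonicity. Denoting total variation by $\mathrm{TV}$, we get

$$\|e\|_\infty+\mathrm{TV}(e)\le\eta_n\sqrt n\,\|e\|,\qquad e\in W.\tag{5.7}$$

On each cell of $\mathbb T_1$, a Taylor polynomial of degree $\lfloor T\rfloor$ approximates $f$ with relative error at most $C(CT^{-3})^T$. Hence, on $\mathbb T_1$,

$$|\Pi f/f-1|\le1/n,\qquad|f/\bar f-1|\le CT^{-3}.\tag{5.8}$$

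The next bound is a version, at arbitrary frequencies, of the covariance bounds of Robinson (1995) and Moulines and Soulier (1999). Let $D_n(x)=\sum_{t=1}^ne^{itx}$.

**Proposition 5.1** *Let $f$ be a positive even function satisfying (5.6). Define the Hermitian kernel $Q$ by*

$$\frac n{2\pi}\,\frac{\mathbb E[d_n(x)\overline{d_n(y)}]}{\sqrt{f(x)f(y)}}=\frac{D_n(x-y)}{2\pi}+Q(x,y).$$

*For $1/n\le|x|\le|y|\le\pi$, we have $|Q(x,y)|\le C\log(en|y|)\,|xy|^{-1/2}$. In particular,*

$$\Big|\frac{\mathbb E[I_n(x)]}{f(x)}-1\Big|\le C\frac{\log(en|x|)}{n|x|}.\tag{5.9}$$

**Proof of Proposition 5.1** We start from

$$n\mathbb E[d_n(x)\overline{d_n(y)}]-f(y)D_n(x-y)=\frac1{2\pi}\int_{-\pi}^\pi(f(z)-f(y))D_n(x-z)\overline{D_n(y-z)}\,dz .$$

We only use the bound $|D_n(x-z)|\le n\wedge\big(\pi/\big||x|-|z|\big|\big)$, so we may take $x,y,z>0$. By (5.6),

$$|f(z)-f(y)|\le C(f(z)+f(y))\frac{|z-y|}{z\vee y}.$$

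The integral is therefore bounded by

$$C\int_0^\pi\frac{f(z)+f(y)}{z\vee y}\Big(n\wedge\frac1{|x-z|}\Big)dz .$$

Put $F=\sqrt{f(x)f(y)}\,(y/x)^\delta$. By (5.6), $f(z)$ is at most $CF(x/z)^{2\delta}$ for $z<x/2$, at most $CF$ for $x/2\le z\le2y$, and at most $CF(z/y)^{2\delta}$ for $z>2y$. Since $2\delta<1$, these three ranges contribute at most $CF/y$, $CF\log(eny)/y$ and $CF/y$. Finally,

$$|f(y)-\sqrt{f(x)f(y)}|\,|D_n(x-y)|\le|f(y)-f(x)|\,|D_n(x-y)|\le CF/y .$$

The result follows, because $(y/x)^\delta/y\le(xy)^{-1/2}$. ∎

We will use two facts about a standard Gaussian vector $\zeta$. First, for a symmetric matrix $B$ and $t>0$,

$$\mathbb P\big(|\zeta^\top B\zeta-\mathrm{tr}B|>4\|B\|_{\rm HS}\sqrt t+4\|B\|_{\rm op}t\big)\le4e^{-t}.\tag{5.10}$$

This follows from Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $B$.

Second, suppose that the vector $F=(\zeta^\top B_i\zeta-\mathrm{tr}B_i)_{i\le q}$, with $B_i$ symmetric, has identity covariance. The Wasserstein bound of Nourdin, Peccati and Réveillac (2010) provides a coupling of $F$ with a standard Gaussian vector $Z$ such that

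$$\mathbb E|F-Z|\le\sqrt q\,\Big\{\sum_{i,j}\mathrm{var}(2\zeta^\top B_iB_j\zeta)\Big\}^{1/2}\le2q^{3/2}\max_i\|B_i\|_{\rm op}.\tag{5.11}$$

The last step uses $\mathrm{var}(\zeta^\top B_iB_j\zeta)\le2\|B_i\|_{\rm op}^2\|B_j\|_{\rm HS}^2=\|B_i\|_{\rm op}^2$.

**Proposition 5.2** *The following statements hold uniformly in $f\in\mathcal F_\infty$.*

*(a) $\mathbb P(\|\xi\|>T^5)\le n^{-2}$.*

*(b) On an enlarged probability space, there is a standard Gaussian vector $Z$ in $W$ such that $\mathbb P(\|\xi-Z\|>1)\le\eta_n$.*

*(c) $\mathbb E\int_{\mathbb T_2}(\Pi'I_n/f-1)^2\le CJ^6/n$.*

**Proof of Proposition 5.2** Write $(X_1,\dots,X_n)^\top=\Sigma^{1/2}\zeta$. Let $\mathbb T$ be $\mathbb T_1$ or $\mathbb T_2$, and let $\mathcal U:\mathbb C^n\to L^2(\mathbb T)$ be the linear map which sends $\zeta$ to $(n/2\pi)^{1/2}d_n/\sqrt f$. Then $\mathcal U\mathcal U^*=P+Q$, where $P$ is the compression to $L^2(\mathbb T)$ of the projection on $\mathrm{span}\{e^{itx}:1\le t\le n\}$.

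For a bounded real even function $u$ supported by $\mathbb T$,

$$\Phi(u):=\Big(\frac n{4\pi}\Big)^{1/2}\int\frac{uI_n}f=\zeta^\top B_u\zeta,\qquad B_u=\Big(\frac\pi n\Big)^{1/2}\mathcal U^*u\,\mathcal U .$$

The matrix $B_u$ is real and symmetric because $u$ is even. Thus

$$\mathrm{var}\,\Phi(u)=\frac{2\pi}n\,\mathrm{tr}\{(uP+uQ)^2\},\qquad\|uP\|_{\rm HS}^2\le\frac n{2\pi}\|u\|^2.\tag{5.12}$$

Take $\mathbb T=\mathbb T_1$. Let $e\in W$ have norm one, and put $u=ef/\bar f$. Then $\langle\xi,e\rangle-\Phi(u)$ is deterministic. By (5.6)–(5.8), $\|u\|^2=1+O(T^{-3})$ and $\|u\|_\infty+\mathrm{TV}(u)\le\eta_n\sqrt n$.

Let $u_j=(2\pi)^{-1}\int u(x)e^{-ijx}dx$. Since $|u_j|\le\mathrm{TV}(u)/|j|$,

$$\frac{2\pi}n\mathrm{tr}\{(uP)^2\}=\|u\|^2-\frac{2\pi}n\sum_j(|j|\wedge n)|u_j|^2=\|u\|^2+O(\eta_n).$$

Proposition 5.1 gives $\|Q\|_{\rm HS}\le CT^2$, hence $\|uQ\|_{\rm HS}\le\eta_n\sqrt n$. We conclude that

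$$\mathrm{var}\langle\xi,e\rangle=1+O(T^{-3}),\qquad\|B_u\|_{\rm op}\le(\pi/n)^{1/2}\|u\|_\infty(1+CT^2)\le\eta_n .$$

Also, by (5.9), $\|\mathbb E\xi\|^2\le CT^2/m\le\eta_n$.

To obtain (a), apply (5.10) with $t=T^2$ to each of the $q$ coordinates of $\xi$.

For (b), let $\Gamma$ be the covariance operator of $\xi$. We have shown that $\|\Gamma-I\|_{\rm op}\le CT^{-3}$. Apply (5.11) to $\Gamma^{-1/2}(\xi-\mathbb E\xi)$. This gives a vector $Z$ with $\mathbb E\|\xi-\Gamma^{1/2}Z\|\le\eta_n$. Outside an event of probability $e^{-cq}$, we have $\|Z\|\le2\sqrt q$, and then $\|(\Gamma^{1/2}-I)Z\|\le CT^{-1/2}$. Markov's inequality yields (b).

For (c), take $\mathbb T=\mathbb T_2$, where $f$ and $\bar f$ are comparable. Proposition 5.1 gives $\int_{\mathbb T_2}|Q(x,y)|^2dy\le CnJ^3$ for $x\in\mathbb T_2$. By (5.12), $\mathrm{var}\,\Phi(u)\le CJ^3\|u\|^2$. Since $\dim W'\le2J^3$,

$$\mathbb E\|\Pi'(I_n-\mathbb EI_n)/\bar f\|^2\le CJ^6/n .$$

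By (5.9), $\|\Pi'(\mathbb EI_n-f)/\bar f\|^2\le C/n$. Finally, $f$ is analytic and bounded by $C\bar f$ in a Bernstein ellipse of fixed shape around each dyadic cell. Hence $\int_{\mathbb T_2}(\Pi'f/f-1)^2\le Ce^{-cJ^2}m/n\le C/n$. ∎

### 5.4 Proof of Theorem 3

Write $\omega_n=T/\log T$, $b_\alpha=(I-H_\alpha)\theta$ and $R_\alpha=R_\alpha(f)$. We need the following lemma, whose proof is postponed.

**Lemma 5.2** *With probability at least $1-\eta_n$, for all $\alpha\in\mathcal M_n$,*

$$|\langle\xi,H_\alpha\xi\rangle-\mathrm{tr}H_\alpha|+\big|\|H_\alpha\xi\|^2-\mathrm{tr}H_\alpha^2\big|+|\langle\xi,b_\alpha\rangle|+|\langle H_\alpha\xi,b_\alpha\rangle|\le C(\sqrt{\omega_nR_\alpha}+\omega_n).$$

The loss never exceeds $CT^2$. By Proposition 5.2(a), we may therefore work on the event $\Omega_n=\{\|\xi\|\le T^5\}$.

*The estimated weights.* On a cell of $\mathbb T_1$, $\tilde f/\bar f-1$ is the average of $(4\pi/n)^{1/2}\xi$. By (5.7), it is at most $\eta_n$ in absolute value. Let $E$ be the operator of multiplication by $(\bar f/\tilde f)^2$ on $W$, so that $\|E-I\|_{\rm op}\le\eta_n$. With $A=A_\alpha(\bar f)$,

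$$\hat\theta_\alpha:=(n/4\pi)^{1/2}\hat f_\alpha/\bar f=\tilde H_\alpha Y,\qquad\tilde H_\alpha=A(A^*EA+I)^{-1}A^*E,$$

and $\mathrm{tr}\,\tilde H_\alpha=\mathrm{tr}\,H_\alpha(\tilde f)$. Direct multiplication shows that

$$\tilde H_\alpha-H_\alpha=A(A^*EA+I)^{-1}A^*\,(E-I)(I-H_\alpha).$$

The operator $A(A^*EA+I)^{-1}A^*$ has norm at most $\|E^{-1}\|_{\rm op}$. Put $S^0(\alpha)=\|Y-H_\alpha Y\|^2+2\,\mathrm{tr}H_\alpha$. It follows that, uniformly in $\alpha$,

$$\|\hat\theta_\alpha-H_\alpha Y\|\le\eta_n\|Y-H_\alpha Y\|,\qquad|S_n(\alpha)-S^0(\alpha)|\le\eta_n(1+S^0(\alpha)).$$

By Theorem 2, $R_n(f)\le CT\log T$, so $\inf_\alpha S^0(\alpha)\le CT^{10}$ on $\Omega_n$. Consequently, on $\Omega_n$,

$$S^0(\hat\alpha)\le\inf_\alpha S^0(\alpha)+1,\qquad\|\hat\theta_{\hat\alpha}-H_{\hat\alpha}Y\|\le1,\qquad\|\hat\theta_{\hat\alpha}-\theta\|\le CT^5.\tag{5.13}$$

*The selected model.* We have $H_\alpha Y-\theta=H_\alpha\xi-b_\alpha$, and

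$$S^0(\alpha)-\|\xi\|^2=\|H_\alpha\xi-b_\alpha\|^2+2\langle\xi,b_\alpha\rangle-2\{\langle\xi,H_\alpha\xi\rangle-\mathrm{tr}H_\alpha\}.$$

On the event of Lemma 5.2, both $\|H_\alpha Y-\theta\|^2$ and $S^0(\alpha)-\|\xi\|^2$ are thus within $C(\sqrt{\omega_nR_\alpha}+\omega_n)$ of $R_\alpha$. By (5.13), we get first $R_{\hat\alpha}^{1/2}\le R_n(f)^{1/2}+C\omega_n^{1/2}$, and then the same bound for $\|\hat\theta_{\hat\alpha}-\theta\|$. The rest of $\Omega_n$ has probability at most $\eta_n$, and there we use the last bound of (5.13). Hence

$$\mathbb E[\|\hat\theta_{\hat\alpha}-\theta\|^2\mathbf 1_{\Omega_n}]\le\{R_n(f)^{1/2}+C\omega_n^{1/2}\}^2.\tag{5.14}$$

*The loss on $\mathbb T_1$.* On $\Omega_n$, (5.7), (5.8) and (5.13) give $|\hat f_{\hat\alpha}/f-1|\le\eta_n$ throughout $\mathbb T_1$. By (5.4), the truncation is then inactive, and

$$\Big(\frac n{4\pi}\int_{\mathbb T_1}(\hat l_n-l)^2\Big)^{1/2}\le(1+CT^{-3})\|\hat\theta_{\hat\alpha}-\theta\|+1 .$$

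Together with (5.14), this gives the bound of the theorem for this part of the loss.

*The low frequencies.* On $\Omega_n$, (5.6) gives $|l(x)-\hat l_0|\le C+\log(m/(n|x|))$ for $|x|<m/n$. The interval $(-1/n,1/n)$ therefore contributes at most $CJ^2/n$.

On $\mathbb T_2$, the same bound shows that $|l-\hat l_0|\le C+J\log2\le J$. Hence

$$|\hat l_n-l|\le2J\wedge|\log(\Pi'I_n/f)|\le4J\,|\Pi'I_n/f-1| .$$

By Proposition 5.2(c), $\mathbb T_2$ contributes at most $CJ^8/n=o(\omega_n/n)$ to the risk. ∎

**Proof of Lemma 5.2** We show that the operators $H_\alpha$ and the directions of the vectors $b_\alpha$ take only $e^{C\omega_n}$ essentially different values. The tool is Warren's (1968) theorem, in the form given by Goldberg and Jerrum (1995). It implies that $p\ge r$ polynomials of degree at most $D$ on $\mathbb R^r$ take at most $(CDp)^r$ sign patterns in $\{-1,0,1\}^p$, where $C$ is an absolute constant.

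By (2.1), $n^{-2}\le w_\beta\le1$ on $\mathbb T_1$ for every $\beta$ allowed in $\mathcal M_n$. In $A=A_\alpha(\bar f)$, replace each $w_\beta^{-d_i}$ by its Taylor polynomial of degree $\lceil T^2\rceil$ in $d_i$, and call the result $\bar A$. Then $\|A-\bar A\|_{\rm op}\le e^{-T^2/2}$ and $\|A\|_{\rm op}\le n^3$. Put

$$\bar H=I-(I+\bar A\bar A^*)^{-1},\qquad\bar b=(I-\bar H)\theta,\qquad\bar u=\bar b/\|\bar b\|,$$

with $\bar u=0$ if $\bar b=0$. The resolvent identity and the bound $\|\theta\|\le C\sqrt n$ give

$$\|H_\alpha-\bar H\|_{\rm op}+\|b_\alpha-\bar b\|\le1/n.\tag{5.15}$$

Fix $\beta$, $r\le r_n^*$ and an orthonormal basis of $W$. The entries of $\bar H$ and $\bar b$ are rational functions of $\mathbf d$, of degree at most $CT^7$, with the common positive denominator $\det(I+\bar A\bar A^*)$. Classify the vectors $\mathbf d$ by the signs of

$$\bar H_{jk}-y,\qquad\bar b_j,\qquad\bar b_j^2-y^2\|\bar b\|^2,\qquad\text{for }j,k\le q,\quad y\in T^{-20}\mathbb Z\cap[-1,1].$$

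By Warren's theorem there are at most $T^{Cr}$ classes. Within a class, each entry of $\bar H$ and of $\bar u$ varies by at most $T^{-20}$.

Now let $\beta$ and $r$ vary, and let each model $(\beta,\mathbf d^*)$ form its own class. The total number of classes is at most $\exp(Cr_n^*\log T)=e^{C\omega_n}$.

Choose one model in each class. Let $Z$ be as in Proposition 5.2(b), and let $t=C_1\omega_n$ with $C_1$ large. By (5.10), the Gaussian tail bound and a union bound, the following inequalities hold for all the chosen models, with probability at least $1-e^{-\omega_n}$:

$$|\langle Z,\bar HZ\rangle-\mathrm{tr}\bar H|+\big|\|\bar HZ\|^2-\mathrm{tr}\bar H^2\big|\le8(t\,\mathrm{tr}\bar H^2)^{1/2}+8t,$$

$$|\langle Z,\bar u\rangle|+|\langle\bar HZ,\bar u\rangle|\le3\sqrt t .$$

Except on an event of probability $\eta_n$, we also have $\|Z\|\le2\sqrt q$ and $\|\xi-Z\|\le1$. Since $q\le2T^5$, both sides of these inequalities then vary by $O(1)$ within a class. Multiply the second inequality by $\|\bar b\|$ and use (5.15). This proves the inequality of the lemma for every $\alpha$, with $Z$ in place of $\xi$.

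In particular, $\|H_\alpha Z\|\le C(R_\alpha+\omega_n)^{1/2}$. Replacing $Z$ by $\xi$ changes the left side by at most $C(1+\|H_\alpha Z\|+\|b_\alpha\|)$, which is within the stated bound. ∎

## 6 Proof of Theorem 1

As in Soulier (2001), we apply the van Trees inequality to a parametric submodel. Here the submodel is supplied by Theorem 4(ii).

Fix $\epsilon\in(0,1/4)$. Let $w=w_\gamma$ and $\rho=\mu^{-1}(\gamma)$, and define $\tau$ by $(1+\epsilon)\tau=(1/2-\epsilon)T$. Then $r\le5\tau$, and the exponents $k-d_i$ are at least $\{c_0\wedge(1-2\delta)\}/r$ apart. Theorem 4(ii) gives a set $\Lambda_2$ of cardinality $N\le CT\log T$. By (1.3), $r\gamma_r=o(T)$ uniformly in $r\le T$. Hence

$$N\ge\Big(\frac{1-2\epsilon}{1+\epsilon}+o(1)\Big)\frac T{2\gamma_r}.\tag{6.1}$$

Let $f_0=\sum_ip_ie^{d_ig}$, and let $e_1,\dots,e_N$ be an orthonormal basis of $\mathrm{span}\{w^\kappa/f_0:\kappa\in\Lambda_2\}$. Write $e_j=v_j(w)/f_0$. Since $f_0^{-2}\ge cw$ and $0\le w'\le C$ on $(0,\pi]$,

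$$1=\|e_j\|^2\ge c\int_0^\rho v_j^2(y)\,y\,dy .$$

By Theorem 4(ii), the absolute values of the coefficients of $v_j$ have sum at most $CNT^{1/2}n^{1/2-\epsilon}\le n^{(1-\epsilon)/2}$. All the exponents are at least 3, so (2.1) and (5.4) give

$$|e_j(x)|\le Cn^{(1-\epsilon)/2}|x|^5.\tag{6.2}$$

Let $h=T/\sqrt n$. For $\vartheta\in[-h,h]^N$, define

$$f_\vartheta=f_0\Big(1+\sum_{j=1}^N\vartheta_je_j\Big)=f_0+\sum_{\kappa\in\Lambda_2}a_\kappa w^\kappa .$$

Then $\sum_\kappa|a_\kappa|\le n^{-\epsilon/3}$, and $f_\vartheta/f_0\to1$ uniformly.

We check that $f_\vartheta$ belongs to the model of the theorem. We have

$$f_\vartheta=\sum_{i=1}^rp_ie^{d_ig}(1+u_i),\qquad u_i=p_i^{-1}(s/w)^{d_i}\sum_{k:\,k-d_i\in\Lambda_2}a_{k-d_i}w^k .$$

The functions $u_i$ are even, periodic and analytic on $\mathbb S_\gamma$, and real on the real line. By (2.1), they are bounded on $\mathbb S_\gamma$ by $CTn^{-\epsilon/3}$. Put $l_i^*=\log(1+u_i)=\sum_j\theta_jh_j$. Parseval's identity on the lines $\mathrm{Im}\,z=y$, with $y\uparrow\gamma$, gives

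$$\sum_je^{2\gamma j}\theta_j^2\le4\pi\sup_{\mathbb S_\gamma}|l_i^*|^2=o(1).$$

Thus $l_i^*\in\mathcal A(\gamma,L)$ for large $n$.

Let $\mathcal I_j(\vartheta)$ be the Fisher information for $\vartheta_j$ in the sample $X_1,\dots,X_n$. The following bound is proved at the end of the section.

**Lemma 6.1** *Uniformly in $j$ and $\vartheta$, $\mathcal I_j(\vartheta)\le(1+o(1))\,n/(4\pi)$.*

Give the $\vartheta_j$ independent priors with density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$. This density has information $\pi^2/h^2=o(n)$. Let $\Psi_j(\vartheta)=\langle\log f_\vartheta,e_j\rangle$. Then

$$\partial_j\Psi_j=\int e_j^2f_0/f_\vartheta=1+o(1).$$

Let $\mathbb E$ now include integration over the prior. The van Trees inequality (Gill and Levit (1995)) gives, for any estimate $\hat l$,

$$\mathbb E[(\langle\hat l,e_j\rangle-\Psi_j)^2]\ge\frac{(\mathbb E\,\partial_j\Psi_j)^2}{\mathbb E\,\mathcal I_j+\pi^2/h^2}\ge(1+o(1))\frac{4\pi}n .$$

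By Bessel's inequality, the Bayes risk of $\hat l$ is at least $(1+o(1))4\pi N/n$. All the bounds above are uniform in $r$, $(d_i)$ and $(p_i)$. Since $\epsilon$ is arbitrary, Theorem 1 follows from (6.1). ∎

**Proof of Lemma 6.1** Let $\Sigma(v)$ be the $n\times n$ Toeplitz matrix with entries $\int v(x)e^{i(t-t')x}dx$. Write $f=f_\vartheta$ and $u=e_jf_0/f$, so that

$$\mathcal I_j=\tfrac12\,\mathrm{tr}\{(\Sigma(f)^{-1}\Sigma(fu))^2\}.$$

Let $\mathcal P$ be the orthogonal projection of $L^2(f(x)dx)$ on $\mathrm{span}\{e^{itx}:1\le t\le n\}$. The trace above equals $\|\mathcal Pu\mathcal P\|_{\rm HS}^2$, which is at most

$$\|u\mathcal P\|_{\rm HS}^2=\mathrm{tr}\{\Sigma(f)^{-1}\Sigma(fu^2)\}.$$

For $y,z\in\mathbb C^n$, the Cauchy–Schwarz inequality gives $|2\pi y^*z|^2\le(y^*\Sigma(1/f)y)(z^*\Sigma(f)z)$. Taking $z=\Sigma(f)^{-1}y$ yields the classical inequality $\Sigma(f)^{-1}\le(2\pi)^{-2}\Sigma(1/f)$. Therefore

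$$\mathcal I_j\le\frac n{4\pi}\int_{-\pi}^\pi u^2(x)\,k_n(x)\,dx,\qquad k_n(x)=\frac{f(x)}{2\pi n}\int_{-\pi}^\pi\frac{|D_n(x-z)|^2}{f(z)}dz .$$

Since $1/f$ satisfies (5.6), we may apply (5.9) to it. This shows that $k_n=1+o(1)$ uniformly on $|x|\ge n^{-1/2}$.

For $|x|<n^{-1/2}$, (5.4) gives $k_n(x)\le Cn/|x|$. By (6.2), this range contributes $O(n^{-3})$ to the integral. Since $\|u\|=1+o(1)$, the lemma follows. ∎
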